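# Beyond the Rounding Error: An Additive Approximation Scheme for Pruning under FLOP and Sparsity Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

Pruning a neural network under budgets on floating-point operations (FLOPs) and on the number of nonzero weights (NNZ) leads to a knapsack problem with a cardinality constraint. Meng, Chen, Benbaki and Mazumder (2024) round its linear relaxation and prove a relative optimality gap of $\max\{L/S,L_f/F\}$. Here $S$ and $F$ are the budgets, $L$ is the number of distinct FLOP costs, and $L_f$ is their sum. We show that the gap can be made an arbitrarily small fraction of the cost of one parameter, at an additive price in running time. For $p$ parameters with largest cost $f_{\max}$, our deterministic algorithm respects both budgets, has gap at most $\varepsilon f_{\max}/F$, and runs in time $O(p\log p)+\tilde O(\varepsilon^{-13})$. Neither bound involves $L$. The absolute error is also at most $\varepsilon$ times the largest objective coefficient. To our knowledge, this guarantee is new in near-linear time even for the ordinary knapsack problem.

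## 1 INTRODUCTION

The FALCON framework of Meng et al. (2024) prunes a network by repeatedly solving an integer linear program (ILP) with two budget constraints. The program has one variable per weight, so only near-linear running times are affordable. Pruned networks usually keep a constant fraction of their FLOPs, which makes $F/f_{\max}=\Theta(p)$ the natural regime.

Known methods for this ILP are of three kinds: (i) rounding, (ii) approximation schemes, and (iii) exact algorithms. Meng et al. use rounding and lose at most one parameter per distinct cost. Rounding a basic solution loses at most one parameter in total (Caprara et al., 2000) and takes linear time (Megiddo and Tamir, 1993). This gives a gap of order $f_{\max}/F$. Approximation schemes reach any relative error $\xi$ (Caprara et al., 2000; Mastrolilli and Hutter, 2006). The scheme of Li and Lee (2020) takes time $\tilde O(p+\min\{S,1/\xi\}^2/\xi^2)$. Without the cardinality constraint, Chen, Lian, Mao and Zhang (2026) achieve $\tilde O(p+\xi^{-\rho})$, where $\rho$ is an exponent for $(\min,+)$-convolution. The known values of $\rho$ are well above one (see Zhou, 2026). The exact algorithms of Eisenbrand and Weismantel (2020), Zhou (2026), and Chen, Mao and Zhang (2026) have running times polynomial in the numerical size of the coefficients. In a related direction, Brinkop et al. (2026) match the optimal value while violating the constraints by $\varepsilon$ times the largest coefficient.

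For general costs, none of these bounds improves on rounding in near-linear time in the pruning regime. Gaining even a large constant factor requires $\xi=O(1/p)$, and the bounds for the approximation schemes are then superlinear by a power of $p$.

In this paper we reduce the rounding error by any factor $\varepsilon$, with an extra running time that depends on $p$ only through logarithms. The obstacle is that every good solution may differ from the rounded one in $\Omega(p)$ parameters. We show that some near-optimal correction is structured: all but $\tilde O(\varepsilon^{-2})$ of its members lie close to one arithmetic progression. We guess the progression and treat the exceptions by dynamic programming. On the other parameters, fixing one additional integer total makes the Lagrangian relaxation almost exact.

Several ingredients come from earlier work. The closest is Chen, Lian, Mao and Zhang (2026), who use the dichotomy between dense subset sums and closeness to a progression for knapsack approximation. Their tables grow with the number of selected items divided by the additive error, a dependence that we must avoid. Recording an additional integer total appears in the exact algorithms of Chen, Mao and Zhang (2026) and Zhou (2026). Our Fourier argument is in the tradition of Halász (1977). We also use short zero-sum exchanges (Eisenbrand and Weismantel, 2020), proximity scaling (Hochbaum and Shanthikumar, 1990), and walks between Lagrangian optima (Ravi and Goemans, 1996).

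**Contributions.**

- We lower the gap of Meng et al. from $\max\{L/S,L_f/F\}$ to $\varepsilon f_{\max}/F$, with no assumption on the number of distinct costs (Theorem 3.3).
- The running time is $O(p\log p)+\tilde O(\varepsilon^{-13})$ (Theorem 3.2). Within the time needed to sort, the guarantee beats that of rounding by a power of $p$ (Corollary 3.4).
- We prove a structure theorem for near-optimal solutions that holds however far they are from the relaxed optimum (Proposition 3.5).

These are worst-case results, and we make no claim of practical speed. The approximation schemes above remain faster when $F/f_{\max}$ is small, as do the exact algorithms when the costs are small enough.

## 2 PROBLEM FORMULATION

**The integer program.** Parameter $i\in[p]$ has a real magnitude $I_i\ge0$ and an integer FLOP cost $f_i\ge0$. Given an integer $1\le S\le p$ and a budget $F$, the problem is

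$$\max_{z\in\{0,1\}^p}\ Q_I(z):=\sum_{i=1}^p I_iz_i\quad\text{s.t.}\quad\sum_{i=1}^p f_iz_i\le F,\qquad\sum_{i=1}^p z_i\le S.\tag{ILP}$$

Let $Q_I^*$ be its optimal value. Parameters with $f_i>F$ can be deleted, so we assume $1\le f_{\max}\le F$. Then $I_{\max}:=\max_iI_i\le Q_I^*$.

**Conventions.** We count arithmetic operations, comparisons and floors. The notation $\tilde O$ hides powers of $\log(2pf_{\max}/\varepsilon)$. For a quantity $a_i$ and a set $X$, we write $a(X)=\sum_{i\in X}a_i$. For real $x$, $\|x\|$ is the distance to the nearest integer.

We add $S$ dummy parameters with $I_i=f_i=0$ and call the resulting $n=p+S$ parameters *items*. Feasible solutions are then sets $Z$ of items with $|Z|=S$ and $f(Z)\le F$.

**A motivating example.** Take $k+1$ parameters with $(f_i,I_i)=(2k,2k+\frac12)$ and $k$ parameters with $(f_i,I_i)=(2k+1,2k+1)$. Let $F=2k^2+k$ and $S=p$. At most $k$ parameters fit. The relaxation uses only the first kind, while the integer optimum uses only the second. Rounding loses $k/2\approx I_{\max}/4$, and each swap recovers only $1/2$. An error below $I_{\max}/8$ therefore requires $\Omega(p)$ changes to the rounded solution.

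## 3 AN ADDITIVE SCHEME UNDER NNZ AND FLOP BUDGETS

Fix $\varepsilon\in(0,1]$ and put $\delta=\varepsilon/16$. Let $H=\tilde O(1/\delta)$ be the least integer with $(1+\delta)^{-H}\le\delta/n$.

### 3.1 Normalized Formulation

We describe a solution by the set $X$ of items on which it differs from a rounded solution $Z_0$. Put $s_i=-1$ for $i\in Z_0$ and $s_i=1$ otherwise. Below, $b_i$ is the scaled change in FLOPs caused by item $i$, and $c_i$ is its rounded reduced cost.

**Lemma 3.1.** *In time $O(p\log p)+\tilde O(1/\delta)$ one can either solve (ILP) or compute the following: a feasible set $Z_0$, numbers $t\in[0,1]$ and*

$$0<G\le2\min\{I_{\max},\,Q_I^*f_{\max}/F\},$$

*and a set of retained items with values $b_i\in[-1,1]$ and $c_i\in\{(1+\delta)^{-j}:0\le j\le H\}$. They have two properties.*

1. *Distinct values of $b(X)$ differ by at least $1/f_{\max}$.*
2. *Let $g_i=b_i-c_i$, and let $g^*$ be the optimal value, over sets $X$ of retained items, of*
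$$\max\ g(X)\quad\text{s.t.}\quad s(X)=0,\qquad b(X)\le t.\tag{N}$$
*If $X$ is feasible for (N), then $Z_0\triangle X$ is feasible for (ILP), and*
$$Q_I^*-I(Z_0\triangle X)\le G\,(g^*-g(X)+2\delta).$$

From now on, items are retained items. We call $g_i\in[-2,1]$ the *gain* of item $i$. We store the items in $2(H+1)$ arrays according to $(s_i,c_i)$. Each array is sorted by $b_i$ and has prefix sums.

### 3.2 Solving the Normalized Problem

Define

$$\eta=\frac{\delta}{400},\quad J=\lceil\log_{4/3}n\rceil,\quad\omega=\frac{\delta}{2J},\quad\Lambda=4\Big\lceil\log_2\frac{1024n}{\omega}\Big\rceil,\quad K=\Big\lceil\frac{4\Lambda}{\eta^2}\Big\rceil.$$

Let $\mathcal G$ be the set of pairs $(\theta,\phi)\in\frac\eta6\mathbb Z^2$ with $\frac1{16}\le\theta\le\frac1\omega+1$ and $0\le\phi\le1$.

**Regular and exceptional items.** Fix $(\theta,\phi)\in\mathcal G$. Item $i$ is *regular* if there is an integer $u_i$ with

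$$|\theta g_i-\phi s_i-u_i|\le\eta,\tag{1}$$

and *exceptional* otherwise. The *type* of a regular item is $(s_i,u_i)$. The *total* of a set of regular items is the sum of their types. Put

$$D=\lceil2\theta+2\rceil,\qquad R=4D(2K+8D),\qquad B=([-K,K]\times[-R,R])\cap\mathbb Z^2.$$

Then $|u_i|\le D\le50\theta$.

**The exceptional family.** We compute a family $\mathcal E$ of sets of exceptional items with the following property. For every set $E^*$ of at most $K$ exceptional items, some $E\in\mathcal E$ satisfies

$$s(E)=s(E^*),\qquad b(E)\le b(E^*),\qquad g(E)\ge g(E^*)-2\delta.\tag{2}$$

**Chains of regular sets.** Let $H'$ be the least integer with $(1+\delta)^{H'}>nf_{\max}$, and let

$$\mathcal N=\{-(1+\delta)^{-j}:0\le j\le H\}\cup\{(1+\delta)^j:-H\le j\le H'\}.$$

For each attainable total $\tau\in B$ and each $\nu\in\mathcal N$, let $Y_\nu$ minimize $c(Y)+\nu b(Y)$ over sets $Y$ of regular items with total $\tau$.

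A *short cycle* is a nonempty family of at most $8D$ vectors with sum zero. Let $\nu<\nu'$ be consecutive in $\mathcal N$. Attach to each item of $Y_\nu\setminus Y_{\nu'}$ its type, and to each item of $Y_{\nu'}\setminus Y_\nu$ the negative of its type. These vectors sum to zero, so they split into short cycles (Lemma A.3). Exchanging the items of one cycle at a time leads from $Y_{\nu'}$ to $Y_\nu$ through sets of total $\tau$.

The *chain* of $\tau$ is the concatenation of these sequences, from the largest $\nu$ down to $\nu=-1$. It is stored implicitly.

> **Algorithm 1: Additive scheme for (ILP)**
>
> 1. Apply Lemma 3.1, and stop if it solves (ILP). Build the sorted arrays.
> 2. For each $(\theta,\phi)\in\mathcal G$:
>    - Compute $\mathcal E$ and the chains of all attainable $\tau\in B$.
>    - For each $E\in\mathcal E$ and each attainable $\tau\in B$ with first coordinate $-s(E)$, find the last set $Y$ in the chain of $\tau$ with $b(Y)\le t-b(E)$. If there is one, record $E\cup Y$.
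> 3. Take a recorded set $X$ of largest gain. Return $Z_0\triangle X$ without the dummies.

### 3.3 Theoretical Results

**Theorem 3.2.** *Algorithm 1 can be implemented deterministically in time $O(p\log p)+\tilde O(\varepsilon^{-13})$.*

**Theorem 3.3.** *The output $\hat z$ of Algorithm 1 is feasible for (ILP) and satisfies*

$$Q_I^*-Q_I(\hat z)\le\varepsilon\,\min\Big\{\frac{f_{\max}}F\,Q_I^*,\ I_{\max}\Big\}.$$

Since $f_{\max}\le L_f$, the relative gap is at most $\varepsilon$ times the bound of Meng et al. (2024, Theorem 3.2) on every instance. Taking $\varepsilon=p^{-1/14}$ gives the following.

**Corollary 3.4.** *If $\log f_{\max}\le(\log p)^{O(1)}$, a feasible solution with relative gap at most $p^{-1/14}f_{\max}/F$ can be computed in time $O(p\log p)$.*

When $F/f_{\max}=\Theta(p)$, this gap is $O(p^{-15/14})$. The example in Section 2 shows that rounding can lose $\Omega(1/p)$. The case $S=p$ of the two theorems covers the ordinary 0-1 knapsack problem. A running time polynomial in the input length and $\log(1/\varepsilon)$ is impossible unless P = NP, because $\varepsilon<1/I_{\max}$ solves integer instances exactly.

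The main step toward Theorem 3.3 is the following structural statement. All proofs are in Appendix A.

**Proposition 3.5.** *There are $(\theta,\phi)\in\mathcal G$ and a feasible set $X$ for (N) such that*

- *$g(X)\ge g^*-2\delta$ and $c(X)\le1$;*
- *$X$ has at most $K$ exceptional items;*
- *the total of the regular items of $X$ lies in $B$.*

## 4 Conclusions and Discussion

The loss from rounding the pruning ILP can be reduced by any factor while the running time stays near-linear in the number of parameters. The result also applies to the projection step of FALCON, which is (ILP) with $I_i=\bar x_i^2$ (Meng et al., 2024, Lemma 4.1). It yields a feasible point whose squared distance to $\bar x$ is within $\varepsilon\|\bar x\|_\infty^2$ of the minimum.

We do not expect the exponent 13 to be optimal. Trying all progressions costs $\varepsilon^{-3}$, and most of the remaining cost comes from the bound $K=\tilde O(\varepsilon^{-2})$. Whether time $\tilde O(p+\varepsilon^{-2})$ is possible is left open.

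## References

- K. Axiotis and C. Tzamos. Capacitated dynamic programming: Faster knapsack and graph algorithms. *ICALP*, 2019. arXiv:1802.06440.
- H. Brinkop, H. Chen, L. Chen, K. Jansen and G. Zhang. Approximation algorithms for integer programming with resource augmentation. arXiv:2512.24302, 2026.
- A. Caprara, H. Kellerer, U. Pferschy and D. Pisinger. Approximation algorithms for knapsack problems with cardinality constraints. *European J. Oper. Res.* 123, 2000.
- L. Chen, J. Lian, Y. Mao and G. Zhang. From convolution to knapsack approximation. arXiv:2611.22809, 2026.
- L. Chen, Y. Mao and G. Zhang. Bounded integer programming via min-plus convolution. arXiv:2611.24386, 2026.
- F. Eisenbrand and R. Weismantel. Proximity results and faster algorithms for integer programming using the Steinitz lemma. *ACM Trans. Algorithms* 16, 2020.
- G. Frederickson and D. Johnson. The complexity of selection and ranking in $X+Y$ and matrices with sorted columns. *J. Comput. Syst. Sci.* 24, 1982.
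- G. Halász. Estimates for the concentration function of combinatorial number theory and probability. *Period. Math. Hungar.* 8, 1977.
- D. Hochbaum and J. G. Shanthikumar. Convex separable optimization is not much harder than linear optimization. *J. ACM* 37, 1990.
- W. Li and J. Lee. A faster FPTAS for knapsack problem with cardinality constraint. arXiv:1902.00919, 2020.
- M. Mastrolilli and M. Hutter. Hybrid rounding techniques for knapsack problems. *Discrete Appl. Math.* 154, 2006.
- N. Megiddo and A. Tamir. Linear time algorithms for some separable quadratic programming problems. *Oper. Res. Lett.* 13, 1993.
- X. Meng, W. Chen, R. Benbaki and R. Mazumder. FALCON: FLOP-aware combinatorial optimization for neural network pruning. *AISTATS*, 2024.
- R. Ravi and M. Goemans. The constrained minimum spanning tree problem. *SWAT*, 1996.
- J. Vaaler. Some extremal functions in Fourier analysis. *Bull. Amer. Math. Soc.* 12, 1985.
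- H. Zhou. Bounded knapsack in truly subquadratic time. arXiv:2611.15792, 2026.

## A Proofs of the Theorems in Section 3 and Auxiliary Results

### A.1 Proof of Theorem 3.2

We have $D,H,|\mathcal N|=\tilde O(\delta^{-1})$, $K=\tilde O(\delta^{-2})$, $R,|\mathcal G|=\tilde O(\delta^{-3})$, and $|B|=\tilde O(\delta^{-5})$. Step 1 takes time $O(p\log p)+\tilde O(1/\delta)$, and only the best recorded set is written out in full. It therefore suffices to process one pair $(\theta,\phi)$ in time $\tilde O(\delta^{-10})$.

**The exceptional family.** Group the exceptional items by the vector $(s_i,\hat g_i)$, where $\hat g_i=\lfloor Kg_i/\delta\rfloor$. There are $O(K/\delta)$ groups, and $|\hat g_i|=O(K/\delta)$. For group $j$, let $\psi_j(x)$ be the sum of its $x$ smallest values $b_i$. This function is convex.

Each array is also sorted by $g_i$. Binary search thus cuts it into $O(K/\delta+D)$ intervals on which $\hat g_i$ and regularity are constant. Reading the first $K$ items of each exceptional interval gives all $\psi_j(x)$ with $x\le K$, in time $\tilde O(HK^2/\delta)$.

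Apply Lemma A.4 with $N=K$. This takes time $O(K^4/\delta^2)=\tilde O(\delta^{-10})$. For each value of $(s(E),\lfloor\hat g(E)/K\rfloor)$, keep one set $E$ in the table with least $b(E)$. These sets form $\mathcal E$, so $|\mathcal E|=O(K^2/\delta)=\tilde O(\delta^{-5})$. Their gains are recovered in $O(K/\delta)$ time each.

If $|E^*|\le K$, the table contains a set with the same $s$ and $\hat g$ as $E^*$ and no larger $b$. Hence some $E\in\mathcal E$ has $s(E)=s(E^*)$, $b(E)\le b(E^*)$, and

$$g(E)\ge\tfrac\delta K\,\hat g(E)\ge\tfrac\delta K\,(\hat g(E^*)-K)\ge g(E^*)-2\delta.$$

This is (2).

**The sets $Y_\nu$.** Fix $\nu$. Let $v_1,\dots,v_T$ be the types, where $T\le4D+2$. Now let $\psi_j(x)$ be the sum of the $x$ smallest values $c_i+\nu b_i$ among items of type $v_j$. We must minimize $\psi(x)=\sum_j\psi_j(x_j)$ over count vectors $x$ with a prescribed total $\sum_jx_jv_j$.

The items of one type form at most $H+1$ array intervals, and $c_i+\nu b_i$ is monotone on each. Selection from $H+1$ sorted arrays takes $O(H\log n)$ time (Frederickson and Johnson, 1982). So $\psi_j(x)$, together with a set attaining it as a union of intervals, can be found in time $\tilde O(H)$.

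We view $y\in\mathbb Z^T$ as the family with $|y_j|$ copies of $\operatorname{sign}(y_j)v_j$. Its subfamilies correspond to integer vectors lying coordinatewise between $0$ and $y$. If $h$ lies between $0$ and $x-x'$, convexity gives

$$\psi(x-h)+\psi(x'+h)\le\psi(x)+\psi(x').\tag{3}$$

We first treat the total $(0,0)$ by scaling. For $m$ a power of two, let $x^{(m)}$ be a minimizer among count vectors with this total and all entries divisible by $m$. If $m>n$, then $x^{(m)}=0$.

Given $x^{(2m)}$, let $x$ be a minimizer at scale $m$ closest to it in the $\ell_1$ norm. By Lemma A.3(b), $(x-x^{(2m)})/m$ is a sum of short cycles, all in its own orthant. By Carathéodory's theorem, it is a nonnegative combination of at most $T$ of them. If a cycle $h$ had coefficient at least 2, then (3), applied to $2mh$, would show that $x-2mh$ is a closer minimizer. Hence $\|x-x^{(2m)}\|_1\le16TDm$. Lemma A.4, applied to $y\mapsto\psi(x^{(2m)}+my)$ with $N=16TD$, finds $x^{(m)}$ in time $\tilde O(\delta^{-6})$. After $O(\log n)$ scales we have $x^{(1)}$.

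Next let $\tau\in B$ be attainable, and let $x$ be a minimizer for $\tau$ closest to $x^{(1)}$. By (3), the family $x-x^{(1)}$ contains no short cycle. By Lemma A.3(a), it consists of at most $K+8D$ vectors together with pairs whose second coordinates are nonzero and of one sign. There are at most $R+D(K+8D)$ such pairs, so $\|x-x^{(1)}\|_1\le3R$.

One call to Lemma A.4 with $N=3R$ therefore finds minimizers for all attainable $\tau\in B$, in time $\tilde O(\delta^{-8})$. Expressing them as unions of $O(DH)$ intervals takes $\tilde O(|B|DH)$ time. Over all $\nu$, the cost is $\tilde O(\delta^{-9})$.

**The chains.** Fix $\tau$ and consecutive $\nu<\nu'$. The set $Y_\nu\triangle Y_{\nu'}$ consists of $O(DH)$ intervals. Arrange them into at most $4D+2$ queues, one for each attached vector.

We split the queues into cycles in rounds. In each round, find a short cycle among the remaining vectors. The procedure in Lemma A.3 needs only the queue lengths and takes $O(D^2)$ time. Use this cycle as many times as possible, always taking items from the fronts of the queues.

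After the round, some queue has become shorter and has fewer than $8D$ items. This happens at most $8D$ times to each queue, so there are $O(D^2)$ rounds. All chains are thus built in time $O(|B||\mathcal N|(D^4+DH))=\tilde O(\delta^{-10})$.

For each round we store its cycle, its position in the chain, and the number of items previously taken from each queue. With the prefix sums, $b$ and $g$ can then be evaluated at any position of a chain in time $\tilde O(DH)$.

**The search.** A chain has at most $n|\mathcal N|$ members, and $b$ is nondecreasing along it (Lemma A.2). Each set $Y$ in Step 2 is therefore found by binary search. The total time for this is $\tilde O(|\mathcal E|\,R\,DH)=\tilde O(\delta^{-10})$. ∎

### A.2 Proof of Theorem 3.3

We first show that a set with no arithmetic structure can be shortened at almost no change in gain.

**Lemma A.1.** *Let $s(X)=0$ and $|g(X)|\le1$. Suppose that*

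$$\sum_{i\in X}\|\theta g_i-\phi s_i\|^2>\Lambda\qquad\text{for all }\theta\in[\tfrac1{16},\tfrac1\omega],\ \phi\in\mathbb R.\tag{4}$$

*Then some $X'\subseteq X$ has $s(X')=0$, $|X'|\le\frac34|X|$, and $g(X)-2\omega\le g(X')\le g(X)$.*

*Proof.* Let $k=|X|$. Each term of (4) is at most $1/4$, so $k>4\Lambda$. Choose $X'\subseteq X$ uniformly at random. Put $\zeta_i=\frac12$ for $i\in X'$ and $\zeta_i=-\frac12$ for $i\in X\setminus X'$. Then

$$s(X')=\sum_{i\in X}\zeta_is_i,\qquad V:=\sum_{i\in X}\zeta_ig_i=g(X')-\tfrac12g(X).$$

Let $y=\frac12g(X)-\omega$, so $|y|\le1$. The conditions on $s(X')$ and $g(X')$ form the event $A=\{s(X')=0,\ |V-y|\le\omega\}$.

We use Selberg's minorant of $[-1,1]$ (see Vaaler, 1985). Let $\kappa(v)=1-|v|+\frac{\sin2\pi|v|}{2\pi}$ for $|v|\le1$. This function decreases in $|v|$, with $\kappa(\frac12)=\frac12$ and $\kappa(1)=0$. Direct integration gives

$$M(x):=\int_{-1}^1\kappa(v)e^{2\pi\mathrm i vx}\,dv=\Big(\frac{\sin\pi x}{\pi x}\Big)^2\frac1{1-x^2}.$$

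Thus $M\le0$ outside $[-1,1]$, and $M\le M(0)=\int\kappa=1$ everywhere. Since $s(X')$ is an integer, independence of the $\zeta_i$ gives

$$\Pr(A)\ge\mathbb E\Big[M\Big(\frac{V-y}\omega\Big)\mathbf 1_{s(X')=0}\Big]=\int_{-1/\omega}^{1/\omega}\int_{-1/2}^{1/2}\omega\kappa(\omega\theta)\cos(2\pi\theta y)\,\Pi(\theta,\phi)\,d\phi\,d\theta,$$

where $\Pi(\theta,\phi)=\prod_{i\in X}\cos\pi(\theta g_i-\phi s_i)$. We split the domain into three regions, using $|g_i|\le2$ and $|\cos\pi x|\le e^{-4\|x\|^2}$.

- *The region $|\theta|\le\frac1{16}$, $|\phi|\le\frac14$.* Here $|\theta g_i-\phi s_i|\le\frac38$ and $\cos(2\pi\theta y)\ge0.9$, so the integrand is nonnegative. On the square $|\theta|,|\phi|\le1/(16\sqrt k)$, each factor of $\Pi$ is at least $1-\frac{9\pi^2}{512k}$. There $\Pi\ge0.8$, and the integrand is at least $\omega/4$. The square has area $1/(64k)$, so the region contributes at least $\omega/(256n)$.
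- *The region $|\theta|\le\frac1{16}$, $|\phi|>\frac14$.* Here $\|\theta g_i-\phi s_i\|\ge\frac18$ for all $i$, so $|\Pi|\le e^{-k/16}\le e^{-\Lambda/4}$.
- *The region $|\theta|>\frac1{16}$.* By (4) and the symmetry $\Pi(-\theta,-\phi)=\Pi(\theta,\phi)$, we have $|\Pi|\le e^{-4\Lambda}$.

The weight $\omega\kappa(\omega\theta)$ has integral one, and $e^{-\Lambda/4}\le\omega/(1024n)$. Hence

$$\Pr(A)\ge\frac\omega{256n}-e^{-\Lambda/4}>e^{-\Lambda/4}.$$

By Hoeffding's inequality, $\Pr(|X'|>\frac34k)\le e^{-k/8}\le e^{-\Lambda/4}$. So some outcome in $A$ has $|X'|\le\frac34k$. ∎

**Proof of Proposition 3.5.** Let $X^*$ be optimal for (N). The empty set is feasible, so $g^*\ge0$. It follows that $c(X^*)\le b(X^*)\le1$ and $g^*\le1$.

If $X\subseteq X^*$ has $s(X)=0$ and $g(X)\le g^*$, then $c(X)\le1$ and

$$b(X)=g(X)+c(X)\le g(X^*)+c(X^*)\le t.$$

We may therefore delete items from $X^*$ as long as $s$ stays zero and the gain does not increase.

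*Finding the progression.* Starting from $X^*$, apply Lemma A.1 while (4) holds. There are at most $J$ applications, so the gain stays in $[g^*-\delta,g^*]\subseteq[-1,1]$. We end with a set $X$ and numbers $\theta_0\in[\frac1{16},\frac1\omega]$ and $\phi_0\in[0,1)$ such that

$$\sum_{i\in X}\|\theta_0g_i-\phi_0s_i\|^2\le\Lambda.$$

Round $\theta_0$ up and $\phi_0$ down to obtain $(\theta,\phi)\in\mathcal G$. This changes each $\theta_0g_i-\phi_0s_i$ by at most $\eta/2$. Every exceptional item of $X$ thus contributes more than $\eta^2/4$ to the sum above, so there are at most $K$ of them. The first coordinate of the regular total then lies in $[-K,K]$.

*Bounding the second coordinate.* Apply Lemma A.3(a) to the types of the regular items of $X$. This partitions $X$ into

- a set $X_0$ of at most $K_1:=2K+8D$ items, containing all the exceptional ones;
- short cycles of regular items;
- pairs of regular items with totals $(0,d)$, where the numbers $d$ are nonzero and have one sign.

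By (1), the gain of a short cycle has absolute value at most

$$8D\eta/\theta\le400\eta=\delta.\tag{5}$$

Also by (1), the gain $\gamma$ of a pair satisfies $|\theta\gamma-d|\le\frac12$. So $\gamma$ has the sign of $d$, and $|d|\le2\theta|\gamma|$. Moreover $|\gamma|\le4$.

Let $P$ be the sum of the absolute gains of the pairs. Let $C$ be the sum of the absolute gains of the cycles whose gain has the opposite sign. Then

$$P-C\le|g(X)|+|g(X_0)|\le1+2K_1.$$

Delete pairs one at a time while their total absolute gain $P'$ stays at most $C$. Either all pairs are deleted or $P'>C-4$. In both cases $P-P'\le2K_1+5$.

The partial sums of the absolute gains of the opposite cycles rise from $0$ to $C\ge P'$ in steps of at most $\delta$. One of them lies in $[P'-\delta,P']$, and one lies in $[P',P'+\delta]$. Delete the cycles forming the first if the pairs have positive gain, and those forming the second otherwise. The deleted pairs and cycles together have gain in $[0,\delta]$.

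The remaining set has $s=0$, the same exceptional items, and gain in $[g^*-2\delta,g^*]$. The second coordinate of its regular total has absolute value at most

$$DK_1+2\theta(2K_1+5)\le D(3K_1+5)\le4DK_1=R.\qquad∎$$

It remains to show that the chains approximate all regular sets of small reduced cost.

**Lemma A.2.** *Both $b$ and $g$ are nondecreasing along each chain. If $Y^*$ is a set of regular items with total $\tau\in B$ and $c(Y^*)\le1$, then the chain of $\tau$ contains a set $Y$ with $b(Y)\le b(Y^*)$ and $g(Y)\ge g(Y^*)-2\delta$.*

*Proof.* Consider one step between $Y_{\nu'}$ and $Y_\nu$, where $\nu<\nu'$. Suppose it changes $b$ by $\Delta b$ and $c$ by $\Delta c$. The exchange can be applied on its own to $Y_{\nu'}$, or undone on its own in $Y_\nu$. Both operations preserve the total, so optimality of the two sets gives

$$-\nu'\Delta b\le\Delta c\le-\nu\,\Delta b.\tag{6}$$

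Hence $\Delta b\ge0$. Since $\nu\ge-1$, the change in gain $\Delta b-\Delta c$ is also nonnegative. It is at most $\delta$, by the calculation in (5).

Let $\beta=b(Y^*)$. The first set of the chain has the least $b$ among sets of total $\tau$. Indeed, its multiplier exceeds $nf_{\max}$, all values of $c$ lie in $[0,n]$, and distinct values of $b$ differ by at least $1/f_{\max}$. The last set $Y_{-1}$ has the largest gain among sets of total $\tau$, so we are done if $b(Y_{-1})\le\beta$.

Otherwise there are successive members $Y,Y^+$ with $b(Y)\le\beta<b(Y^+)$. They lie between some $Y_{\nu'}$ and $Y_\nu$ with $\nu<\nu'$ consecutive. Let $(\beta,\bar c)$ be the point on the segment from $(b(Y),c(Y))$ to $(b(Y^+),c(Y^+))$. Then $\beta-\bar c$ is a convex combination of $g(Y)$ and $g(Y^+)$, so

$$g(Y)\ge\beta-\bar c-\delta.$$

It suffices to prove $\bar c\le c(Y^*)+\delta$.

Put $a=b(Y_\nu)-\beta$ and $a'=\beta-b(Y_{\nu'})$. Both are nonnegative, and $a+a'\le n$. Summing (6) along the chain gives

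$$\bar c\le c(Y_\nu)+\nu'a,\qquad\bar c\le c(Y_{\nu'})-\nu a'.$$

Optimality of $Y_\nu$ and $Y_{\nu'}$ gives

$$c(Y^*)\ge c(Y_\nu)+\nu a,\qquad c(Y^*)\ge c(Y_{\nu'})-\nu'a'.\tag{7}$$

Therefore $\bar c-c(Y^*)\le(\nu'-\nu)\min\{a,a'\}$. There are three cases, and the first two use (7) and $c\ge0$.

- If $\nu>0$, then $(\nu'-\nu)a=\delta\nu a\le\delta c(Y^*)\le\delta$.
- If $\nu'<0$, then $(\nu'-\nu)a'=\delta|\nu'|a'\le\delta c(Y^*)\le\delta$.
- Otherwise $\nu'-\nu\le2\delta/n$, and $\min\{a,a'\}\le n/2$.

In each case $\bar c\le c(Y^*)+\delta$. ∎

**Proof of Theorem 3.3.** Regular and exceptional items are disjoint, so every recorded set is feasible for (N).

Take $(\theta,\phi)$ and $X$ from Proposition 3.5, and split $X$ into its exceptional part $E^*$ and its regular part $Y^*$. Choose $E\in\mathcal E$ as in (2), and $Y$ as in Lemma A.2. Then $s(E)=-s(Y)$ and $b(E)+b(Y)\le t$. Since $g$ is nondecreasing along the chain, the algorithm records a set of gain at least

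$$g(E)+g(Y)\ge g(X)-4\delta\ge g^*-6\delta.$$

By Lemma 3.1, the output is feasible and

$$Q_I^*-Q_I(\hat z)\le8\delta G\le\varepsilon\min\{Q_I^*f_{\max}/F,\ I_{\max}\}.\qquad∎$$

### A.3 Auxiliary Results

#### A.3.1 Short cycles

**Lemma A.3.** *Let $W$ be a finite family of integer vectors in $\{\pm1\}\times[-D,D]$ with sum $(\sigma,\upsilon)$.*

*(a) $W$ can be partitioned into short cycles, a family of at most $|\sigma|+8D$ vectors, and pairs with sums $(0,d)$, where the numbers $d$ are nonzero and have one sign.*

*(b) If $(\sigma,\upsilon)=(0,0)$, then $W$ can be partitioned into short cycles.*

*Proof.* Pair vectors with opposite first coordinates, leaving $|\sigma|$ unpaired. Each pair has sum $(0,d)$ with $|d|\le2D$.

Start a running sum at zero. When it is at most zero, add an unused pair with $d\ge0$. When it is positive, add one with $d<0$. The running sum stays among the $4D$ integers in $(-2D,2D]$. If the process makes $4D$ steps, a value repeats, and the pairs added between its two occurrences form a short cycle.

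In (b), the process can stop earlier only by using every pair. The pairs then form a short cycle themselves. Remove the cycle found and repeat.

In (a), pairs with $d=0$ are short cycles, and we remove them first. While at least $4D$ pairs of each sign remain, the process makes $4D$ steps and we remove another cycle. At the end, one sign has fewer than $4D$ pairs. Put those pairs with the unpaired vectors. ∎

#### A.3.2 Dynamic programming with convex costs

**Lemma A.4.** *Let $v_1,\dots,v_T$ be integer vectors in $\{\pm1\}\times[-U,U]$, and let $N,U\ge1$ be integers. Let $\psi(x)=\sum_j\psi_j(x_j)$, where each $\psi_j$ is convex on an integer interval containing $0$. Suppose the values of the $\psi_j$ within $[-N,N]$ are given.*

*In time $O(TN^2U)$ one can compute a table with the following property. For every $x$ in the domain of $\psi$ with $\|x\|_1\le N$, the entry indexed by $\sum_jx_jv_j$ holds a vector $x'$ in the domain with the same sum and $\psi(x')\le\psi(x)$. Any stored vector can be recovered in time $O(T)$.*

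*Proof.* Process the coordinates in order. For each point of $[-N,N]\times[-NU,NU]$, keep the least cost of reaching it with all partial sums in this box, together with a back pointer. The partial sums of any $x$ with $\|x\|_1\le N$ stay in the box.

On each line parallel to $v_j$, step $j$ is a $(\min,+)$-convolution with $\psi_j$, restricted to arguments no larger in absolute value than $N$ and the length of the line. The convolution of an arbitrary sequence with a convex one takes time linear in their lengths (Axiotis and Tzamos, 2019, Lemma 3.2 of the arXiv version). Each step therefore takes $O(N^2U)$ time. ∎

#### A.3.3 Proof of Lemma 3.1

Take the $S$ items of largest magnitude, breaking ties toward smaller cost. If this set is feasible, it is optimal. Otherwise the convex function

$$\Phi(\lambda)=\lambda F+\max_{|Z|=S}\big(I(Z)-\lambda f(Z)\big),\qquad\lambda\ge0,$$

has a negative right derivative at zero. The dummies give $\Phi(\lambda)\ge\lambda F$, so $\Phi$ has a minimizer $\lambda>0$. Minimizing $\Phi$ is the Lagrangian dual of a linear program over $[0,1]^n$ with two further constraints, and takes $O(n)$ time (Megiddo and Tamir, 1993).

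At this $\lambda$, the cheapest maximizing set $Z$ has $f(Z)\le F$, and the most expensive has $f(Z)\ge F$. If the latter has cost exactly $F$, it is optimal for (ILP).

Otherwise, sort by cost the items tied at the $S$-th largest value of $I_i-\lambda f_i$. Sliding a window through them passes from the cheapest maximizer to the most expensive by single swaps. Let $Z_0$ be the last feasible set, and suppose the next swap replaces $i_0$ by $i_1$. Then

$$0\le t_0:=\lambda(F-f(Z_0))<\lambda(f_{i_1}-f_{i_0})=I_{i_1}-I_{i_0}\le\min\{\lambda f_{\max},I_{\max}\}.$$

Put $G=\min\{\lambda f_{\max},2I_{\max}\}$ and $t=t_0/G\in[0,1]$. The claimed bound on $G$ follows from

$$\lambda F\le\Phi(\lambda)=I(Z_0)+t_0\le2Q_I^*.$$

Define

$$b_i=\frac{s_i\lambda(f_i-f_{i_0})}G,\qquad c_i^0=b_i-\frac{s_i(I_i-I_{i_0})}G.$$

Since $i_0$ attains the $S$-th largest value of $I_i-\lambda f_i$, every $c_i^0$ is nonnegative. The $b_i$ are integer multiples of $\lambda/G\ge1/f_{\max}$, which gives property 1.

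If $s(X)=0$, then $Z_0\triangle X$ is feasible exactly when $b(X)\le t$, and

$$I(Z_0\triangle X)=I(Z_0)+G\,\big(b(X)-c^0(X)\big).\tag{8}$$

If $Z_0\triangle X^\circ$ is optimal for (ILP), then (8) gives $c^0(X^\circ)\le b(X^\circ)\le t$. We therefore retain only the items with $c_i^0\le t$. For these items,

$$G|b_i|\le\lambda f_{\max}\qquad\text{and}\qquad G|b_i|\le|I_i-I_{i_0}|+t_0\le2I_{\max},$$

so $|b_i|\le1$.

Let $c_i$ be the least member of $\{(1+\delta)^{-j}:0\le j\le H\}$ that is at least $c_i^0$. Then $c_i\le(1+\delta)c_i^0+\delta/n$, and so $c(X^\circ)\le c^0(X^\circ)+2\delta$. By (8),

$$Q_I^*\le I(Z_0)+G(g^*+2\delta)\qquad\text{and}\qquad I(Z_0\triangle X)\ge I(Z_0)+G\,g(X)$$

for every $X$ feasible for (N). Subtracting gives property 2. ∎
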